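# Inference over Ordered Populations in Polylogarithmic Time using Cyclic Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted inference is usually considered successful when its cost is polynomial in the population size $n$, although a program specifies $n$ with only $\log n$ bits. We show that cost polynomial in $\log n$ is possible for every two-variable model over an ordered population. The model may use constraints $X<Y+k$ and $X=Y+k$, negation, nested quantifiers, random binary relations and undirected factors. It may also impose regular conditions and linear cardinality constraints on its unary predicates. For each such model, $b$ significant bits of the partition function, or of a conditional probability, can be computed deterministically in time polynomial in $b$ and $\log n$. The method compiles the model into explanation graphs with cycles. Almost all of the weight of such a graph lies on runs with a bounded number of phases, within which the order of the frequently used cycles is immaterial. The result fails with three variables and, unless P = NP, with one cardinality constraint on a binary predicate.

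## 1 Introduction

**Background.** A probabilistic logic program describes a large family of random variables in a few clauses. Nampally and Ramakrishnan [16] observed that the explanations of a query can be equally short, if instances are kept symbolic and related by constraints $X<Y\pm k$ and $X=Y\pm k$. They obtain probabilities from these *lifted explanation graphs* by solving recurrences. This requires a condition called frontier subsumption and takes time polynomial in the population size $n$. They note that one of their recurrences has a closed form that needs only $O(\log n)$ operations. They propose to seek such savings more widely, and to extend their method to undirected models.

**Driving Problem.** An algorithm that visits each individual is exponential in the length of the directive that declares the population. Closed forms avoid this for special computations, such as noisy-or or a power of a transition matrix. They are not generally available when every individual interacts with every other and the interaction depends on which comes first. *This paper shows that two-variable inference over an ordered population can nevertheless always be done in time polynomial in the length of the population size.*

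**Illustration.** Suppose that each of $n$ ordered players shows rock, paper or scissors, subject to the factors in Figure 1.

| Constraint | Condition | Factor |
|---|---|---|
| $X<Y$ | $X$ beats $Y$ | $2$ |
| $X<Y$ | $Y$ beats $X$ | $1/2$ |
| $Y=X+1$ | $X$ and $Y$ show the same sign | $0$ |

*Figure 1: An undirected model over an ordered population.*

For $n=6m$, the outcome $(RS)^m(PS)^m(PR)^m$ has weight $2^{m^2+m}$, and its reversal has weight $2^{-m^2-m}$. The histogram of an outcome therefore says little about its weight. A recurrence can keep the histogram and the last sign of each prefix, but it has $\Theta(n^3)$ entries.

The outcome just given repeats one short cycle for a long time, then a second, and then a third. We prove that this behavior is general. Cycles whose relative order affects the weight cannot alternate in long blocks more than a bounded number of times, except on outcomes of negligible total weight.

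**State of the Art, and Our Solution.** Two-variable inference takes time polynomial in $n$ [22, 23]. This remains true with a linear order and its successor relations [20, 21]. The algorithms for ordered populations add one individual at a time.

Our algorithm first compiles the model into weighted automata with small strongly connected components. It then discards the runs that have many phases, and expresses the weight of the others through sums with a constant number of indices. Finally, it evaluates these sums without enumerating their terms.

**Precision vs. Exactness.** An exact answer can have $\Theta(n^2)$ digits, so it cannot be printed in the time we allow. We compute as many significant bits as are requested. The error is relative, so conditioning on evidence of probability $2^{-\Theta(n^2)}$ causes no difficulty. Requesting $O(n^2)$ bits recovers the exact answer in time polynomial in $n$.

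**Contributions.**

1. We define cyclic explanation graphs, compile ordered two-variable models into them, and bound the number of phases of their typical runs (Section 3).
2. We give an inference algorithm that is polynomial in $\log n$ and in the number of bits requested. We also show that two natural extensions are intractable (Section 4).

Section 2 defines the models, and Section 5 discusses related work. The longer proofs are in Appendix A.

## 2 Ordered Two-Variable Models

### 2.1 Syntax and Semantics

**Definition 1 (Model).** An *ordered two-variable model* consists of the following.

1. A first-order sentence $\Gamma$ that uses only two variables, which may be quantified repeatedly. Its atoms are unary and binary predicates, and constraints $x<y+k$ and $x=y+k$ with integer constants $k$.
2. Two nonnegative rational weights for each predicate, one for its true ground atoms and one for its false ground atoms.
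3. An integer matrix $W$ with one column for each unary predicate.

The weight of a structure on $\{1,\dots,n\}$ is the product of the weights of its ground atoms. For an integer vector $v$, let $Z(n,v)$ be the total weight of the structures that satisfy $\Gamma$ and whose vector $u$ of unary cardinalities satisfies $Wu\le v$.

The model is fixed. The inputs $n\ge2$ and $v$ are written in binary.

**Definition 2 (Computing to $b$ bits).** An algorithm computes a number $Z\ge0$ *to $b$ bits* if it decides whether $Z=0$ and, if not, returns a rational within $2^{-b}$ of $\ln Z$.

A conditional probability is a ratio of two values of $Z$, so it suffices to compute $Z$ in this sense.

### 2.2 Programs and Queries

A switch indexed by one or two instances is encoded by one predicate per outcome, together with the condition that exactly one outcome holds. Populations are unary predicates that $\Gamma$ places in consecutive intervals, with sizes set by $v$. A two-variable parfactor is encoded by defining a weighted predicate for each row of its table.

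Now take a program whose clauses have at most two instance variables and whose grounding is acyclic. Negation is allowed. Its completion is a two-variable sentence with exactly one model for each outcome of the switches (see [23]). Recursion along the order is therefore covered, as in this example.

```prolog
active(T) :- T in days, msw(start, T, yes).
active(T) :- S in days, T in days, {T = S+1}, active(S), msw(stay, T, yes).
alarm(T)  :- S in days, T in days, {S < T}, active(S), msw(trace, (S,T), yes).
```

One may ask for the probability that the last day is active, given the number of days with an alarm.

Queries about unary predicates need not be limited to two variables. Every monadic second-order sentence about them and the order is recognized by a deterministic finite automaton [4]. The unique run of that automaton can be defined with fresh unary predicates and the constraint $x=y+1$. This covers the existential queries of [16], whether or not frontier subsumption holds.

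## 3 Cyclic Explanations

### 3.1 Cyclic Explanation Graphs

Fix an alphabet $\Sigma$, a matrix $r\in\mathbb Q_{>0}^{\Sigma\times\Sigma}$, and an integer matrix $W$ with one column for each letter.

**Definition 3 (Cyclic Explanation Graph).** A *cyclic explanation graph* $\mathcal G$ is a nondeterministic finite automaton over $\Sigma$ with a positive rational weight on each transition. Its *width* is the largest number of states in a strongly connected component. A *run* is a walk from an initial state to a final state. A run that reads $w_1\cdots w_n$ has weight
$$(\text{product of its transition weights})\cdot\prod_{p<q}r_{w_pw_q}.$$
We write $Z(\mathcal G;n,v)$ for the total weight of the runs of length $n$ whose vector $\kappa$ of letter counts satisfies $W\kappa\le v$.

**Lemma 1 (Construction).** *For each model there are $\Sigma$, $r$, $W$ and a bound on the width with the following property. Given $n$ and $b$, one can construct graphs $\mathcal G_+$ and $\mathcal G_-$ within that width in time polynomial in $b+\log n$. For every $v$, the numbers $Z=Z(n,v)$ and $Z_\pm=Z(\mathcal G_\pm;n,v)$ satisfy*
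$$|Z_+-Z_--Z|\le2^{-b}Z,\qquad Z_++Z_-\le2^{O(b+\log n)}Z.$$

The second inequality makes numerical evaluation possible. Eliminating existential quantifiers by inclusion–exclusion at every individual, as in [23], can produce terms that are exponentially larger than their sum. We use inclusion–exclusion with signs at only $O(b+\log n)$ individuals, and only for requirements that are likely to hold.

### 3.2 Flat Walks

From now on the width is bounded by a constant. We write $L$ for $b$ plus the bit length of the input. Constants and polynomials in our bounds depend only on the fixed data.

Write the matrix $(\ln r_{ij})$ as $S+T$, with $S$ symmetric and $T$ antisymmetric, and regard both as bilinear forms. A word $w$ with letter count $\kappa$ satisfies
$$\sum_{p<q}\ln r_{w_pw_q}=\tfrac12S(\kappa,\kappa)-\tfrac12\sum_iS_{ii}\kappa_i+\operatorname{area}(w),\qquad \operatorname{area}(w)=\sum_{p<q}T_{w_pw_q}.\tag{1}$$
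Only the area depends on the order of the letters. We apply $T$ to walks, and to vectors indexed by transitions, through their letter counts. Then
$$\operatorname{area}(u_1\cdots u_h)=\sum_j\operatorname{area}(u_j)+\sum_{j<l}T(u_j,u_l).\tag{2}$$
We say that $u$ and $u'$ *commute* if $T(u,u')=0$.

The *support* of a walk $u$ is the set of transitions it uses, and $\#u$ is its vector of transition counts. A *circulation* is a real vector on transitions with equal inflow and outflow at every state.

**Definition 4 (Flat Walk).** A walk is *flat* if it stays in one strongly connected component and any two circulations on its support commute.

For a nonnegative vector $x$ whose coordinates are divided into groups, let $|x|_g$ be the sum over group $g$. The *entropy* of $x$ is
$$G(x)=\sum_g\sum_{i\in g}x_i\ln\frac{|x|_g}{x_i},$$
where terms with $x_i=0$ are zero. Transitions are grouped by their source state.

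**Lemma 2 (Walks in a component).** *Let $u$ be a walk from $s$ to $s'$ inside one component, with support $E$.*

1. *The circulations on $E$ are spanned by the counts of the closed subwalks of $u$, and hence by the simple cycles of $E$.*
2. *If $u$ is flat, then the area of a walk from $s$ to $s'$ in $E$ is a linear function of its transition counts.*
3. *Let $\kappa\in\mathbb N^E$ be positive in every coordinate, with sum at most $n$, and let $\kappa-\#u$ be a circulation. The number of walks from $s$ to $s'$ with count $\kappa$ lies between $n^{-O(1)}e^{G(\kappa)}$ and $e^{G(\kappa)}$. The upper bound holds for every $\kappa$.*

### 3.3 Segments and Phases

**Definition 5 (Segments and Phases).** Fix a threshold $N$ and read a run from left to right.

- The current *segment* is extended for as long as it remains flat. A step that cannot be added is a *separator*, and a new, empty segment begins after it.
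- A transition is *saturated* once it has been used $N+1$ times in the current segment. A simple cycle is saturated once all its transitions are.
- The current *phase* collects the letter counts of cycles as they become saturated. If after some step two members of this collection fail to commute, a new phase begins. Its collection initially holds the counts of the cycles saturated in the current segment.

The collection of a new phase commutes, because segments are flat.

**Lemma 3 (Few phases).** *There are a constant $K$ and thresholds $N,m_0=O(L)$ with the following property. The runs with more than $m_0$ separators or more than $K$ phases contribute at most a fraction $2^{-b}$ of $Z(\mathcal G;n,v)$.*

We call the other runs *tame*. The reason for the lemma is as follows. Suppose that cycles $\gamma,\gamma'$ do not commute and occur in four long blocks, in the order $\gamma,\gamma',\gamma,\gamma'$. Move $N$ copies of each cycle between its two blocks. For a suitable choice of directions this multiplies the weight by $e^{\Omega(N^2)}$, while the number of runs falls by a factor of at most $n^{O(N)}$.

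## 4 Lifted Inference using Cyclic Explanations

A tame run may still have $\Theta(L)$ segments, and summing over their counts would need too many indices. Partial fractions reduce the number of indices to a constant.

**Definition 6 (Counting Sum).** A *format* consists of a finite index set $I$ divided into groups, an integer matrix $B$, and a symmetric matrix $A$. A *counting sum* of this format is
$$\Theta=\sum_{k\in\mathbb N^I,\ Bk=v}e^{Q(k)}\prod_g\frac{|k|_g!}{\prod_{i\in g}k_i!},\qquad Q(x)=\tfrac12x^{\mathsf T}Ax+c\cdot x+c_0,$$
where the polyhedron $\{x\ge0:Bx=v\}$ is bounded. The entries of $A$, $c$ and $c_0$ are rational combinations of logarithms of positive rationals. The input consists of $c$, $c_0$ and the integer vector $v$.

**Lemma 4 (Reduction to counting sums).** *Let $Z=Z(\mathcal G;n,v)$. In time polynomial in $L$ one can list rationals $\rho_i$ and counting sums $\Theta_i$, with formats from a fixed finite set, such that*
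$$\Big|\sum_i\rho_i\Theta_i-Z\Big|\le2^{-b}Z,\qquad \sum_i|\rho_i|\Theta_i\le2^{\operatorname{poly}(L)}Z.$$

**Lemma 5 (Evaluation of counting sums).** *A counting sum of fixed format can be computed to $b$ bits in time polynomial in $b$ and the length of its input.*

**Theorem 6 (Inference on graphs).** *For fixed $\Sigma$, $r$, $W$ and width, $Z(\mathcal G;n,v)$ can be computed to $b$ bits in time polynomial in $b$ and the bit lengths of $\mathcal G$, $n$ and $v$.*

*Proof.* Apply Lemma 4 with $b+3$ in place of $b$. Then $Z=0$ exactly when every $\rho_i\Theta_i$ is zero. Otherwise, use Lemma 5 to compute each $\Theta_i$ to $b+\operatorname{poly}(L)$ bits, and add the terms in floating point. The second inequality of Lemma 4 bounds the precision lost through cancellation. ∎

**Theorem 7 (Efficiency of Lifted Inference).** *For every ordered two-variable model there is a deterministic algorithm that computes $Z(n,v)$ to $b$ bits in time polynomial in $b$, $\log n$ and the bit length of $v$.*

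*Proof.* Apply Lemma 1 with $b+3$ in place of $b$. Then $Z=0$ exactly when $Z_+=0$. Otherwise, use Theorem 6 to compute $Z_+$ and $Z_-$ to $O(b+\log n)$ bits, and subtract. ∎

**Limits.** Cardinality constraints on binary predicates preserve inference in time polynomial in $n$ [13, 21]. The next theorem shows that they do not preserve our bound. Both parts follow quickly from known hardness results.

**Theorem 8 (Limits of polylogarithmic inference).**

1. *There is a three-variable sentence for which no algorithm decides, in time polynomial in $\log n$, whether a model of size $n$ exists.*
2. *If the input may also prescribe the cardinality of one binary predicate, then deciding $Z>0$ is NP-hard for a fixed two-variable model.*

## 5 Related Work and Discussion

Lifted inference began with Poole [17], and summation over histograms with de Salvo Braz et al. [6]. Polynomial time for two variables is due to Van den Broeck [22] and Van den Broeck, Meert and Darwiche [23]. We start from the formulation by types and tables in Beame et al. [3]. The closest results are those of Tóth and Kuželka [20] and Tóth et al. [21], which add order and successor relations. They also allow counting quantifiers, which we do not treat. Their algorithms are exact and polynomial in $n$, as is the recent algorithm of Sun et al. [19] for counting quantifiers. Logarithmic bounds were known for particular aggregation operators [11] and particular recurrences [16].

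Several ideas in the proofs come from elsewhere. Treating the rare and extremal occurrences of a type separately is standard in two-variable logic and goes back to the "kings" of [7]. Counting walks by their transition counts is classical [1, 24]. Equation (2) is the multiplication law of a nilpotent group of class two, and Stoll [18] used paths with boundedly many straight pieces to study the growth of such groups. Lemma 3 is a weighted statement in a similar spirit. Multivariate partial fractions go back to Leinartas [14]. Our final summation uses Barvinok's algorithm [2] in the form given in [5]. Hiary's algorithm for truncated theta sums [9] is an earlier example of evaluating a long quadratic exponential sum in polylogarithmic time.

Theorem 7 concerns a fixed model. The degree of the polynomial depends on the model and is large. The algorithm also uses finitely many constants of the model, including a lower bound on certain nonzero eigenvalues. We make no claim that it is practical as it stands. Programs with cyclic groundings are not covered. Neither are collections of Markov chains in which both the number of agents and the time horizon grow.

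## Appendix A: Proofs

We use the following standard facts about the entropy $G$. It is nonnegative, concave and homogeneous of degree one, and hence superadditive. On $[0,n]^I$, changing each coordinate by $O(1)$ changes $G$ by $O(\log n)$. At an integer point, the product of the multinomial coefficients of the groups lies between $n^{-O(1)}e^G$ and $e^G$.

### Proof of Lemma 1 (Construction)

**Normal form.** Replace quantified subformulas, innermost first, by fresh unary predicates with weights $1$ and $1$, and add the equivalences that define them. Each structure extends in exactly one way, so $Z$ is unchanged. The sentence takes the form
$$\forall x\forall y\,\psi\ \wedge\ \bigwedge_{l=1}^m\forall x\exists y\,\psi_l,$$
with $m\ge1$ and with $\psi,\psi_l$ quantifier-free.

Let $k\ge1$ bound the absolute values of the offsets. Two distinct positions are *near* if their distance is at most $k$, and *far* otherwise. The constraints have the same truth values on all far pairs $p<q$.

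A *letter* assigns truth values to the atoms in one variable. A *table* assigns truth values to the atoms $R(x,y)$ and $R(y,x)$ for two distinct positions. We admit only letters and tables that have positive weight and satisfy the relevant instances of $\psi$. Let $r_{ij}$ be the total weight of the tables admitted for a far pair with letters $i,j$, in that order. If there are none, put $r_{ij}=1$. Unary cardinalities are linear in the letter counts, which gives the matrix $W$ for the graphs.

A *local configuration* $\xi$ consists of a word $w$ and tables for its near pairs, such that every far pair admits a table. Let $\omega(\xi)$ be the weight of these letters and tables, divided by $\prod r_{w_pw_q}$ over the near pairs $p<q$. Given $\xi$, draw the far tables independently, with probabilities proportional to their weights. Fix $\theta\in(0,1)$ such that every admitted far table has probability at least $1-\theta$.

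A *demand* is a pair $(p,l)$. It is *met* if $\psi_l(p,q)$ holds for some $q$, and we then say that the pair $\{p,q\}$ *serves* it. Thus
$$Z=\sum_\xi\omega(\xi)\prod_{p<q}r_{w_pw_q}\cdot\Pr\nolimits_\xi[\text{all demands are met}],\tag{3}$$
where $\xi$ ranges over the configurations that satisfy the cardinality constraints.

**Safe demands.** A position is *$M$-inner* if its letter occurs at least $M$ times on each side of it. A demand $(p,l)$ is *$M$-safe* if $p$ is $M$-inner and there are a letter $j$ and a side of $p$ such that:

- $j$ occurs at least $M$ times on that side, and
- some table admitted between $p$ and a far occurrence of $j$ on that side serves $(p,l)$.

In particular, a far pair of $M$-inner positions can serve only $M$-safe demands.

Choose a constant $M_0>k$ such that $2m(M-k)\theta^{M-k}\le\frac12$ for all $M\ge M_0$. We claim that for such $M$, every set $\mathcal D$ of demands and every $M$-safe demand $\delta=(p,l)$ satisfy
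$$\Pr\nolimits_\xi[\mathcal D\text{ met},\ \delta\text{ unmet}]\le2\theta^{M-k}\Pr\nolimits_\xi[\mathcal D\text{ met}].\tag{4}$$

Let $X$ consist of $M-k$ far occurrences of $j$ on the given side of $p$. Let $Y$ consist of $p$ and $M-k-1$ occurrences of $w_p$ on the other side. All pairs between $X$ and $Y$ are far and admit the same tables. Condition on the tables of all other pairs.

At most $2m(M-k)$ demands can be served by the remaining pairs, and $\delta$ is one of them. Each of these demands can be served by $M-k$ independent pairs, so it is unmet with probability at most $\theta^{M-k}$. All other demands are already decided. If a decided demand in $\mathcal D$ is unmet, both sides of (4) vanish. Otherwise $\mathcal D$ is met with probability at least $\frac12$, and (4) holds conditionally. Averaging proves (4).

**Three kinds of position.** Choose $M>M_0$ with $M=O(b+\log n)$ and $2mn\theta^{M-k}\le2^{-b-1}$. A position is an *anchor* if it is not $M_0$-inner, *bulk* if it is $M$-inner, and *border* otherwise. There are $O(1)$ anchors and $O(M)$ border positions.

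Let $\mathcal D_3$ be the set of $M$-safe demands. Let $\mathcal D_2$ be the set of $M_0$-safe demands at border positions, and let $\mathcal D_1$ contain all other demands. Adding demands one at a time in (4) gives
$$\Pr[\text{all met}]\ge(1-2^{-b-1})\Pr[\mathcal D_1\cup\mathcal D_2\text{ met}],\qquad \Pr[\mathcal D_1\cup\mathcal D_2\text{ met}]\ge2^{-|\mathcal D_2|}\Pr[\mathcal D_1\text{ met}].$$

For $J\subseteq\mathcal D_2$, let $\mathcal E_J$ be the event that all of $\mathcal D_1$ and none of $J$ are met. Then
$$\sum_J(-1)^{|J|}\Pr[\mathcal E_J]=\Pr[\mathcal D_1\cup\mathcal D_2\text{ met}],\qquad \sum_J\Pr[\mathcal E_J]\le4^{|\mathcal D_2|}\Pr[\mathcal D_1\cup\mathcal D_2\text{ met}].$$
Define $Z_+$ and $Z_-$ by replacing the probability in (3) with $\sum_J\Pr_\xi[\mathcal E_J]$, taken over even and odd $|J|$ respectively. Since $|\mathcal D_2|=O(M)$, both inequalities of the lemma hold. It remains to represent $Z_\pm$ by graphs.

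**Ownership.** Order the kinds as anchor $<$ border $<$ bulk. A far pair is *owned* by its endpoint of higher kind, or by its later endpoint if the kinds agree. Pairs of two bulk positions are ignored, since they serve only $\mathcal D_3$.

If $p$ is not an anchor, every far pair that can serve a demand of $\mathcal D_1$ at $p$ is owned by $p$. The requirement that $J$ be unmet restricts each pair separately. Hence only the demands at anchors link pairs that have different owners.

**The graphs.** Label each border position with its letter and its part of $J$. Before position $p$ is read, the state records:

1. the subword formed by all anchors, and the number of anchors already read;
2. the numbers $\alpha$ and $\beta$ of border positions with each label that have been read and that remain to be read;
3. the letters, kinds, labels and near tables within distance $k$ of $p$, including which of these positions exist;
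4. the set of letters that occur before $p-k$;
5. the parity of the part of $J$ already read;
6. the anchor demands met so far, either within $\xi$ at an anchor already read, or by a pair whose owner has been read.

Information about later positions is guessed, and checked when those positions are read. Item 4 is used to reject far pairs that admit no table.

We allow at most $2M_0$ anchors and at most $2M$ non-bulk positions for each letter. A non-anchor must have $M_0$ anchors with its letter on each side. A bulk position must have $M$ non-bulk positions with its letter on each side. These checks force the correct kinds. The state also determines which demands at $p$ are safe. This is because the first and last $M_0$ occurrences of a letter are anchors, and the first and last $M$ are non-bulk. We check that the part of $J$ at $p$ lies in $\mathcal D_2$ and is not met within $\xi$.

The weight of the transition is the factor of $\omega(\xi)$ for $p$ and the near pairs ending at $p$, multiplied by the probability that the pairs owned by $p$:

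- serve no demand in $J$;
- leave no demand of $\mathcal D_1$ at $p$ unmet, if $p$ is not an anchor; and
- produce the new value of item 6.

To compute this probability, enumerate the tables between $p$ and the anchors, and apply inclusion–exclusion to the at most $m$ demands at $p$. The result is a sum of $O(1)$ products of constants with exponents $O(M)$, which we evaluate exactly. Transitions of weight zero are omitted.

A final state requires that all guesses be used up, that all anchor demands be met, and that the parity be the desired one. Runs correspond to triples consisting of $\xi$, $J$ and a history of item 6. By independence, summing the product of the transition weights over histories gives $\omega(\xi)\Pr_\xi[\mathcal E_J]$.

There are $M^{O(1)}$ states. Along a run $\alpha$ never decreases and $\alpha+\beta$ is constant, while all other items range over a fixed finite set. The width is therefore bounded. ∎

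### Proof of Lemma 2 (Walks in a component)

**Part 1.** If $u$ visits $h$ states, the circulations on $E$ form a space of dimension $|E|-h+1$. Exactly that many transitions lead, at their first use, to a state already visited. For each one, take a closed subwalk that ends with that use. Each of these subwalks contains a transition absent from the earlier ones, so their counts are independent.

**Part 2.** For each state $q$ on $u$, let $\pi_q$ be the count of some walk in $E$ from $s$ to $q$, with $\pi_s=0$. For a transition $e$ from $q$ to $q'$, the vector $c_e=\pi_q+e-\pi_{q'}$ is a circulation.

A walk from $s$ to $q$ has count $C+\pi_q$, where $C$ is the sum of $c_e$ over its steps. Appending $e$ adds $T(C+\pi_q,e)$ to the area. Since $T(C,c_e)=0$, the quantity $\operatorname{area}-T(C,\pi_q)$ changes by
$$T(\pi_q,e)-T(c_e,\pi_{q'}),$$
which depends only on $e$. The remaining term $T(C,\pi_{s'})$ at the end of the walk is also linear in the counts.

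**Part 3.** Consider the Markov chain that leaves each state with probabilities proportional to $\kappa$. Every walk from $s$ with count $\kappa$ has probability $e^{-G(\kappa)}$. This gives the upper bound.

For the lower bound, choose a spanning tree in $E$ directed towards $s'$. At each state, order the outgoing transitions with multiplicities $\kappa$, placing the tree transition, if any, last. Following these orders from $s$ uses up all transitions, and different orders give different walks [1]. The number of choices is a product of multinomial coefficients whose arguments differ from $\kappa$ by at most one. ∎

### Proof of Lemma 3 (Few phases)

**A counting principle.** Write $Z=Z(\mathcal G;n,v)$. A *context* $X$ is what remains of a run after $m$ disjoint subwalks, called *windows*, are cut out. It retains the states at the cuts. Let $Z_X$ be the total weight of all fillings of the windows that give runs counted by $Z$. Then
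$$\sum_XZ_X\le(n+1)^{2m}Z.$$

Our windows will lie inside components. Each will be a flat walk, possibly followed by one more step. A *bundle* consists of the fillings with given transition counts for the flat walks and given extra steps. A context has $n^{O(m)}$ bundles. By (1), (2) and Lemma 2, all runs in a bundle have the same weight.

Suppose that every run in some set belongs to a bundle of weight at most $e^{-g}Z_X$, where $X$ is the context of that bundle. Then the set has weight at most
$$n^{O(m)}e^{-g}Z.\tag{5}$$

**An exchange.** Let $\gamma,\gamma'$ be letter counts with $T(\gamma,\gamma')\ne0$, and let $\sigma,\sigma'\in\{\pm1\}$. Suppose that four successive regions of a run have their letter counts changed by
$$\sigma h\gamma,\qquad\sigma'h\gamma',\qquad-\sigma h\gamma,\qquad-\sigma'h\gamma'.$$
Suppose also that the area and the logarithm of the product of transition weights of each region change linearly in its sign. The total letter count is preserved. By (1) and (2), the logarithm of the weight of the run changes by
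$$\sigma a+\sigma'a'+2\sigma\sigma'h^2T(\gamma,\gamma'),$$
for some $a,a'$ independent of the signs. Choose $\sigma\sigma'$ so that the last term is positive. Reverse both signs if necessary, so that the first two terms have a nonnegative sum. When $\gamma,\gamma'$ come from a fixed finite set, the weight is multiplied by $e^{\Omega(h^2)}$.

**Case 1: many separators.** At most $L$ steps of a run pass between components. Every other separator $e$ follows a flat segment $U$ such that $Ue$ lies in one component and is not flat.

Up to isomorphism of letter-labelled graphs, there are boundedly many possibilities for the support of $U$, its endpoints and $e$. Let $m_0$ be a large multiple of $L$. A run with more than $m_0$ separators then has $m=\Theta(m_0)$ windows $U_je_j$ of the same shape. Identify the supports of the $U_j$ with one set $E$.

*Shortening the windows.* Subtract simple cycles from $\#U_j$ for as long as all counts stay positive. This gives
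$$\#U_j=\kappa_j+c_j,\qquad c_j=\sum_\gamma x_{j\gamma}\gamma,$$
where $\gamma$ ranges over the simple cycles of $E$ and $x_{j\gamma}\in\mathbb N$. The vector $\kappa_j$ is a simple path plus simple cycles, each of which contains a transition of count one. So $\kappa_j$ is bounded.

Replace $x$ by any nonnegative integer array with the same sums $\sum_jx_{j\gamma}$. By Lemma 2 the new counts are realized by walks, and the letter count of the run is unchanged. The logarithm of the weight of the resulting runs is an affine function $\ell$ of the array. Indeed, the only possible quadratic terms in (2) are the $T(c_j,c_l)$, and these vanish.

Now scale each nonzero row $x_j$ by a real number $\mu_j\ge0$, subject to $\sum_j\mu_jx_j=\sum_jx_j$. These $\mu$ form a polytope that contains the all-ones vector. By homogeneity of $G$, the function
$$\ell\big((\mu_jx_j)_j\big)+\sum_jG(\mu_jc_j)$$
is affine in $\mu$. It is therefore maximized at a vertex, where only $O(1)$ of the $\mu_j$ are nonzero.

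Round each $\mu_jx_{j\gamma}$ up or down, preserving the sum for each $\gamma$ and without decreasing $\ell$. This is possible because a vector with integer sum is a convex combination of such roundings. Rounding and restoring the $\kappa_j$ change the total entropy by $O(m\log n)$.

All but $O(1)$ windows now have bounded length. Fix one filling for each of these, and let the other windows range over all fillings with their new counts. By Lemma 2, the resulting runs have total weight at least $n^{-O(m)}$ times that of the original bundle.

*Exchanging.* Each short window has kept its support, so it is not flat. By Lemma 2 it contains closed subwalks $P,P'$ that do not commute. Their lengths are bounded. Hence we can find $4h=\Theta(m)$ short windows in which they have the same pair of letter counts.

Divide these windows into four successive batches of size $h$. In the respective batches, make the replacements
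$$P\to P^{1+\sigma},\qquad P'\to P'^{\,1+\sigma'},\qquad P\to P^{1-\sigma},\qquad P'\to P'^{\,1-\sigma'}.$$
Since $T(P,P)=T(P',P')=0$, the exchange applies. So (5) holds with $g=\Omega(m^2)-O(m\log n)$. For $m_0$ a sufficiently large multiple of $L$, the runs of Case 1 have weight at most $2^{-b-1}Z$.

**Case 2: many phases.** Let $\mathcal V$ be the finite set of letter counts of words no longer than the width bound, and put $K=|\mathcal V|^2+1$.

Each change of phase yields a noncommuting pair $(\gamma,\gamma')\in\mathcal V^2$. Here $\gamma'$ is saturated in the current segment. The count $\gamma$ was saturated in a strictly earlier segment, no earlier than the one in which the old phase began.

If there are more than $K$ phases, two changes yield the same pair. We obtain segments, in order, that contain saturated cycles with counts $\gamma,\gamma',\gamma,\gamma'$. The middle two segments are distinct, because a segment is flat.

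Take these four segments as windows. Add or subtract $N$ copies of the relevant cycle in their transition counts. All counts remain positive, so by Lemma 2 the exchange applies with $h=N$. The number of fillings changes by a factor of at most $n^{O(N)}$. So (5) holds with $m=4$ and $g=\Omega(N^2)-O(N\log n)$. For $N$ a sufficiently large multiple of $L$, the runs of Case 2 have weight at most $2^{-b-1}Z$. ∎

### Proof of Lemma 4 (Reduction to counting sums)

By Lemma 3, with $b+2$ in place of $b$, it suffices to treat tame runs.

**Skeletons.** Call a step *free* if its transition was saturated before the step, and *counted* otherwise. A tame run has $\operatorname{poly}(L)$ counted steps. They alternate with possibly empty *stretches* of free steps. We call both counted steps and stretches *pieces*. The *skeleton* of a run retains its counted steps and, for each stretch, its support and endpoints.

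Free steps do not change the support of the segment, the saturated transitions or the phase. So the runs with a given skeleton are obtained by filling the stretches independently with walks of the prescribed supports and endpoints.

Write the letter count of piece $j$ as $a_j+c_j$, as follows. For a counted step, $c_j=0$. For a stretch, $a_j$ counts a fixed simple path in its support between its endpoints, and $c_j$ counts the remaining circulation. The vectors $c_j$ within one phase commute. Let $C_t$ be their sum over phase $t$, and write $a_{<j}=\sum_{l<j}a_l$ and $a_{>j}=\sum_{l>j}a_l$. By (2), the area of the run is
$$\sum_j\Big(\operatorname{area}(\text{piece }j)+T(a_{<j},a_j)+T(a_{<j}-a_{>j},c_j)\Big)+\sum_{t<t'}T(C_t,C_{t'}).\tag{6}$$

The vector $a=\sum_ja_j$ has polynomially many values, and we treat each separately. For fixed $a$, the skeletons are the source-to-sink paths of an acyclic network of polynomial size, whose arcs describe pieces. A node records:

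- the state of $\mathcal G$;
- the transition counts of the current segment, capped at $N+1$;
- the number of the phase and its collection;
- the numbers of pieces and separators so far, and $a_{<j}$.

By (1), (6) and Lemma 2, the weight of a run has the form
$$H(C)\prod_j\Big(\eta_j\prod_e\lambda_{j,e}^{\text{uses of }e\text{ in stretch }j}\Big).$$
Here $C=(C_1,\dots,C_K)$, and $\ln H$ is a quadratic polynomial with fixed quadratic part. The positive numbers $\eta_j$ and $\lambda_{j,e}$ depend only on the arc $j$, and lie between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$.

A run uses $O(n)$ of these factors. We may therefore round them to rationals of polynomial length, changing each run's weight by a factor within $1\pm2^{-b-2}$. The rest of the reduction is exact.

**Generating functions.** Consider a stretch with support $E$ and endpoints $s,s'$. Let $F(y)=\sum_uy^{\#u}$, over the walks from $s$ to $s'$ with support exactly $E$. For $E'\subseteq E$, let $Y_{E'}$ be the adjacency matrix in which each transition $e\in E'$ contributes $y_e$. Inclusion–exclusion gives
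$$F=\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}\big[(I-Y_{E'})^{-1}\big]_{ss'}=\frac PD,\qquad D=\prod_{E'\subseteq E}\det(I-Y_{E'}),$$
where $P$ and $D$ are polynomials of bounded degree.

Order the states. By Cramer's rule and telescoping, $1/\det(I-Y_{E'})$ is a product with one factor for each state $q$. That factor is the series of closed walks at $q$ in $E'$ that avoid all earlier states. Thus $1/D$ is a product of boundedly many series of closed walks.

We claim that for every monomial $y^\alpha$ of $P$, every $\mu\in\mathbb N$ and every $\kappa$ with sum at most $n$,
$$0\le[y^\kappa]\,y^\alpha D^{-\mu}\le n^{O(\mu+1)}\,[y^\kappa]F.\tag{7}$$
The upper bound in Lemma 2 and superadditivity of $G$ show that the middle term is at most $n^{O(\mu)}e^{G(\kappa)}$. Suppose that it is nonzero. We have $P=FD$, and all exponents in $D$ and $1/D$ are nonnegative circulations on $E$. So $\kappa$ is an exponent of $F$ plus such a circulation. The lower bound in Lemma 2 then applies to $\kappa$ and gives (7).

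Introduce a variable $z_{t,i}$ for each phase $t$ and letter $i$. For a stretch arc $j$ in phase $t$, substitute $y_e=\lambda_{j,e}z_{t,\operatorname{letter}(e)}$ in $P$ and $D$, and multiply the numerator by $\eta_jz_t^{-a_j}$. Call the resulting polynomials $P_j$ and $D_j$. For a counted step, put $P_j=\eta_j$ and $D_j=1$. The quantity we need is
$$\sum_CH(C)\,[z^C]\,\Xi,\qquad \Xi=\sum_{\text{skeletons}}\prod_j\frac{P_j}{D_j}.\tag{8}$$
The first sum is restricted to those $C$ for which $a+\sum_tC_t$ satisfies the length and cardinality constraints.

**Partial fractions.** All the $D_j$ lie in a vector space of some constant dimension $\nu$. We express $\Xi$ as a rational linear combination of terms
$$z^\alpha\prod_jD_j^{-\mu_j}\tag{9}$$
in which at most $\nu$ of the $\mu_j$ are nonzero.

Number the arcs and process the network in topological order. Multiplying by $P_j/D_j$ produces terms with at most $\nu+1$ denominators. For each set of $\nu+1$ denominators, fix a linear dependence and solve it for the member of least index that it involves:
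$$D_{j_0}=\sum_{j>j_0}\tau_jD_j.$$
Multiply the term by $1=\sum_j\tau_jD_j/D_{j_0}$. In each resulting term, one unit of $\mu$ has moved from $j$ to $j_0$. No new denominator appears, and $\sum_jj\mu_j$ decreases. Repetition therefore ends with at most $\nu$ denominators.

The degrees $|\alpha|$ and $|\mu|$ are polynomial in $L$, so only polynomially many terms are possible. We rewrite them in decreasing order of $\sum_jj\mu_j$ and collect equal terms. Every coefficient is then a sum over paths in an acyclic network of polynomial size, whose labels are rationals of polynomial length. The computation takes polynomial time, and the coefficients have magnitude at most $2^{\operatorname{poly}(L)}$.

**Cancellation.** The procedure preserves the following property. Each term with nonzero coefficient comes from a single skeleton: $z^\alpha$ is a product of one monomial from each $P_j$ on that skeleton, and $\mu$ is supported on its arcs.

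Apply (7) to each stretch of this skeleton, substitute, and multiply. For every $C$ occurring in (8), the coefficient of $z^C$ in (9) lies between $0$ and $2^{\operatorname{poly}(L)}[z^C]\,\Xi$. Since $H>0$, this gives the second inequality of the lemma.

**Expansion.** It remains to express (8), with a term (9) in place of $\Xi$, through counting sums. By state elimination, each $1/D$ has an expression of bounded size. It is built from $1$ and the variables by sums, products and stars $X^*=1/(1-X)$, and stars are applied only to series without constant term.

Give each node of the expression an index, namely the power to which it is raised. Expand using
$$(XY)^k=X^kY^k,\qquad (X+Y)^k=\sum_{i+j=k}\binom{i+j}{i}X^iY^j,\qquad (X^*)^{i+1}=\sum_{j\ge0}\binom{i+j}{i}X^j.$$
For each star, treat the power zero as a separate case.

This yields $O(1)$ sums, each with $O(1)$ indices related by linear equations. Each binomial coefficient forms a group of two indices, using copies where necessary. Every other index forms a group by itself. The vector $C$ is an affine function of the indices, so $H(C)$ and the powers of the $\lambda_{j,e}$ combine into $e^{Q}$.

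Every index is at most $n+|\mu|$. Slack indices express these bounds and the cardinality constraints as equations. The groups and the matrices $A$ and $B$ come from a fixed finite set. ∎

### Proof of Lemma 5 (Evaluation of counting sums)

We use three known algorithms.

- **(E1)** In fixed dimension, the sum of a rational polynomial over the integer points of a rational polytope can be computed exactly. The time is polynomial in the degree and the input length [5, Lemmas 3.1 and 3.3].
- **(E2)** Let a concave function on a rational polytope have value and gradient that are computable to any precision in polynomial time, and gradient of at most exponential size. The ellipsoid method finds a rational point of the polytope whose value is within $\varepsilon$ of the maximum. The time is polynomial in the input length and $\log(1/\varepsilon)$ [8].
- **(E3)** The derivatives of $\ln\Gamma$ of orders $0,\dots,h$ at a rational $c\ge1$ can be computed with absolute error $2^{-h}$. The time is polynomial in $h$ and the length of $c$, by Euler–Maclaurin summation [10].

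Let $\Delta=\{x\ge0:Bx=v\}$. In this proof $n\ge2$ bounds the coordinates on $\Delta$, with $\log n=O(L)$. By (E1) we can decide whether $\Delta$ has an integer point, that is, whether $\Theta>0$. Assume that it has one.

Write the summand as $e^{F(k)}$ and put $\Phi=Q+G$. Then $|F-\Phi|=O(L)$ at integer points. Let $\Phi^*$ be the maximum of $\Phi$ over the integer points of $\Delta$. There are $2^{O(L)}$ such points. So for a suitable $L_1=O(L)$, those with $\Phi(k)<\Phi^*-L_1$ contribute at most $2^{-b-3}\Theta$. Call the other integer points *significant*.

We will cover the significant points by polynomially many disjoint polytopes, on each of which $F$ varies by $O(L^2)$. The algorithm does not need to know $\Phi^*$.

**Step 1: cells.** For each $J\subseteq I$, fix a basis $\mathcal B_J$ of the lattice of integer solutions of $Bu=0$ that are supported on $J$. Fix a power of two $c_1$ that exceeds every $\sum_{u\in\mathcal B_J}\|u\|_\infty$.

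A *cell* is a subset of $\Delta$ obtained by imposing one of two conditions on each coordinate. Either $x_i$ equals a given integer below $c_1$, or $N_i\le x_i\le2N_i-1$ for a given power of two $N_i\ge c_1$. There are polynomially many cells, and they partition the integer points.

Consider a cell that has an integer point $k_0$, and let $J$ be its set of coordinates of the second kind. For a real point $x$ of the cell, expand $x-k_0$ in the basis $\mathcal B_J$. Round the coefficients at random to adjacent integers, preserving their means. This gives a random integer point of $\Delta$ with mean $x$, within $c_1$ of $x$ in every coordinate. The mean of $Q$ at this point is $Q(x)+O(1)$, and $G$ changes by $O(L)$. Hence
$$\Phi(x)\le\Phi^*+O(L)\quad\text{throughout the cell.}\tag{10}$$

**Step 2: removing the quadratic term.** Let $k$ be a significant point of the cell and let $u\in\mathcal B_J$. Both $k+u$ and $k-u$ lie in $\Delta$, so $\Phi(k\pm u)\le\Phi(k)+L_1$. It follows that $|\nabla Q(k)\cdot u|=O(L)$.

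Approximate the affine functions $\nabla Q(x)\cdot u$ by rational ones, to within $1$ on $\Delta$. We obtain a rational polytope $P$ in the cell that contains its significant points, and on which all these functions are $O(L)$. If $P$ is empty, discard the cell.

Let $V$ be the span of $\mathcal B_J$. Let $A_V$ be the operator on $V$ given by $A$ followed by orthogonal projection. For $x,x'\in P$, the vector $y=x-x'$ lies in $V$ and satisfies $\|A_Vy\|=O(L)$. Diagonalizing the fixed symmetric operator $A_V$ gives
$$|y^{\mathsf T}Ay|=O(\|A_Vy\|^2)=O(L^2).$$
The constant depends on the nonzero eigenvalue of least absolute value.

Approximating a tangent plane of $Q$ at a point of $P$, we therefore find a rational affine function $\ell$ with $|Q-\ell|=O(L^2)$ on $P$. The function $\Psi=\ell+G$ is concave.

**Step 3: controlling the entropy.** Drop the coordinates fixed at zero. For the other fixed coordinates, let $N_i$ be their value. All coordinates are now at least $1$, so the Hessian of $\Psi$ is bounded.

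Use (E2) to find $\tilde x\in P$ with $\Psi(\tilde x)\ge\max_P\Psi-\tau/2$, where $\tau$ is a sufficiently small constant times $n^{-2}$. Put $g(x)=\nabla\Psi(\tilde x)\cdot(x-\tilde x)$. Evaluating $\Psi$ at $\tilde x+\tau(x-\tilde x)$ gives $\tau g(x)-O(\tau^2n^2)\le\tau/2$. Hence $g\le1$ on $P$.

For each coordinate $i$, let $y_i(x)$ be $\tilde x_i$ multiplied by the ratio of the sums of $x$ and $\tilde x$ over the group of $i$. This is linear in $x$, and $\sum_iy_i=\sum_ix_i$. Direct calculation gives
$$\Psi(x)=\Psi(\tilde x)+g(x)-D(x),\qquad D(x)=\sum_i\Big(x_i\ln\frac{x_i}{y_i}-x_i+y_i\Big).$$
Both $x_i$ and $y_i$ lie in $[N_i/2,4N_i]$. By Taylor's theorem,
$$\sum_i\frac{(x_i-y_i)^2}{8N_i}\le D(x)\le\sum_i\frac{(x_i-y_i)^2}{N_i}.\tag{11}$$

By (10), a significant point $k\in P$ has $\Psi(k)\ge\Psi(\tilde x)-O(L^2)$. Since $g\le1$ and $D\ge0$, it satisfies $g(k)\ge-L_2$ and $D(k)\le L_2$, for a suitable $L_2=O(L^2)$. Let $\tilde g$ be a rational affine function within $1$ of $g$ on $P$, and define
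$$R=\Big\{x\in P:\ \tilde g(x)\ge-L_2-1,\ \ |x_i-y_i(x)|\le\big\lceil\sqrt{8N_iL_2}\,\big\rceil\text{ for all }i\Big\}.$$
By (11), the rational polytope $R$ contains every significant point of the cell, and $|g|$ and $D$ are $O(L^2)$ on $R$. So we can compute an integer $F_0$, close to $\Phi(\tilde x)$, such that $|F-F_0|=O(L^2)$ at all integer points of $R$.

**Step 4: summation.** On a cell, $F$ is $Q$ plus a signed sum of boundedly many values of $\ln\Gamma$. Each argument is an affine function with values in some interval $[t,2t]$, where $t\ge1$.

Expand $\ln\Gamma$ at $c=3t/2$. For $j\ge2$, its $j$th Taylor coefficient has magnitude $\zeta(j,c)/j\le2c^{1-j}$, where $\zeta$ is the Hurwitz zeta function. The corresponding term is at most $2c\,3^{-j}$ on the interval. By (E3), we can therefore approximate $F$ on the cell to within $2^{-b-6}$ by a rational polynomial of degree $O(L)$.

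Subtract $F_0$ and substitute the result into a Taylor polynomial of the exponential function, of sufficiently large degree $O(L^2)$. The outcome approximates $e^{F-F_0}$ with relative error at most $2^{-b-4}$ at every integer point of $R$. It has polynomial degree and length, because the number of variables is fixed.

Sum this polynomial over $R$ by (E1), multiply by $e^{F_0}$ in floating point, and add the results for all cells. All contributions are nonnegative, so this computes $\Theta$ to $b$ bits. ∎

### Proof of Theorem 8 (Limits of polylogarithmic inference)

**Part 1.** Kopczyński and Tan [12, Proposition 3.1] prove the following. If a set of positive integers is recognized from their $\ell$-bit representations in nondeterministic time $O(2^\ell)$, then it is the set of model sizes of a three-variable sentence. By the time hierarchy theorem, some such set is not in P.

**Part 2.** Given positive integers $\alpha,\beta,c$, it is NP-complete to decide whether $x^2\equiv\alpha\pmod\beta$ has a solution with $0<x<c$ [15]. Let $\delta$ be the largest integer that is at most $(c-1)^2$ and congruent to $\alpha$ modulo $\beta$. If $\delta<1$, there is no solution. Otherwise the question is whether $x^2+\beta y=\delta$ has an integer solution with $x\ge1$ and $y\ge0$.

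Take unary predicates $A,B,P$, with all weights equal to $1$. Require that $A$ be nonempty and disjoint from $P$, and that
$$\forall x\forall y\ \big(R(x,y)\leftrightarrow(A(x)\wedge A(y))\vee(P(x)\wedge B(y))\big).$$
Then $|R|=|A|^2+|P|\,|B|$. A structure with $n=\beta+\delta$, $|P|=\beta$ and $|R|=\delta$ exists exactly when the equation is solvable. ∎
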